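\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SUD}{\mathrm{SUD}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}[1]{\langle #1\rangle}

\title{Set Unification with Union and Ground Sets:\\
A Complexity Dichotomy and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems of equations between unions of variables and ground sets can be
solved in polynomial time, while set unification in general is NP-complete.
We determine what lies in between. Add to these systems any fixed finite
family of constraints on hereditarily finite sets, defined by equations with
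local variables over union, singleton, difference and free function symbols.
We prove that solvability is in P if the added constraints are closed under
union, and is NP-complete otherwise. The same holds with intersection in
place of union. The criterion is decidable for definitions without
difference, and undecidable in general.

Some assumption on the available constraints is necessary. If
$\PP\neq\NP$, there is a finite family of schemes of flat set equations,
with placeholders for variables and for constants, whose systems, taken
without the union and ground equations, form an NP-intermediate problem.
For nested sets, keeping the ground equations and weakening union to
inclusion yields every problem in NP up to polynomial-time Turing
equivalence.
\end{abstract}

\noindent\textbf{Keywords:} Set Unification, $ACI1$ Unification, Constraint
Satisfaction, Dichotomy Theorems.

\section{Introduction}

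A program that computes with finite sets does not generate arbitrary set
equations. It generates many copies of the few equations written in its
text, connected by shared variables and by the input data. The cost of set
unification for such a program is therefore governed by the forms of those
few equations.

Dovier, Pontelli and Rossi~\cite{DPR} organize the subject by the form of
the terms. Their classes are $\mathsf{gflat}(q)$, where a term is a union of
a set of constants with at most $q$ set variables; $\mathsf{flat}(q)$, where
the listed elements may also be variables; and $\mathsf{nested}(q)$, where
the elements may be sets. Systems of $\mathsf{gflat}$ equations amount to
$ACI1$ unification with constants, which is in P~\cite{KN92,HK}. Systems of
$\mathsf{flat}$ equations are NP-complete~\cite[Section~4.6]{DPR}, and so is
a single $\mathsf{nested}$ equation~\cite{KN86,KN92}.

These hardness results concern the worst equations of each class. They do
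not tell us which equations with variable elements or nested sets can be
used at polynomial cost. For Boolean constraints the corresponding question
is answered by Schaefer's dichotomy theorem~\cite{Sch}, and for finite
domains by the theorem of Bulatov and Zhuk~\cite{Bul,Zhuk}. In this paper we
answer it for every finite extension of unification with union and ground
sets, and we show that no such dichotomy holds for set unification as a
whole unless $\PP=\NP$.

\subsection{Main Results}

A \emph{scheme} is a finite system of set equations with parameters and
local variables (Definition~\ref{def:scheme}). Given a finite family
$\Gamma$ of schemes, $\SUD(\Gamma)$ is the problem of deciding whether a
conjunction of instances of these schemes is solvable. In
$\SUD(\Gamma,\cup)$ the input may also contain equations $Z=X\cup Y$ and
equations $X=g$, with $g$ any ground set. The problems $\SUD(\Gamma,\cap)$
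and $\SUD(\Gamma,\subseteq)$ have $Z=X\cap Y$ and $X\subseteq Y$,
respectively, in place of $Z=X\cup Y$.

\begin{theorem}[dichotomy]\label{th:main}
Let $\Gamma$ be a finite family of schemes and let $\diamond$ be $\cup$ or
$\cap$. If the relations defined by $\Gamma$ are closed under coordinatewise
$\diamond$, then $\SUD(\Gamma,\diamond)$ is in $\PP$. Otherwise it is
NP-complete. The closure condition is decidable for schemes that do not use
set difference, and undecidable for arbitrary schemes.
\end{theorem}

There is no restriction on nesting. With difference, schemes express
membership, negation and disjunction, and hence the existential formulas of
multi-level syllogistic with singleton, read over hereditarily finite sets.
If $\PP\neq\NP$, the union-closed constraints are thus the unique largest
class of such constraints that can be added, finitely many at a time, to
union and ground equations at polynomial cost. The degree of the polynomial
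in our algorithm depends on $\Gamma$.

The main work is on the polynomial side. The domain is infinite, and
propagating a nested constraint can create objects that occur nowhere in the
input. We show that a union-closed constraint can create only a bounded
number of them during an entire computation.

The other two results delimit the dichotomy. The first shows that it fails,
even without nesting, when the union and ground equations are not given.

\begin{theorem}[flat schemes]\label{th:flat}
Assume $\PP\neq\NP$. There is a finite family $\Gamma$ of $\mathsf{flat}(2)$
schemes such that $\SUD(\Gamma)$ is in $\NP$, is not in $\PP$, and is not
NP-hard under polynomial-time Turing reductions. Moreover, no algorithm
decides, given a finite family $\Gamma$ of $\mathsf{flat}(2)$ schemes,
whether $\SUD(\Gamma)$ is in $\PP$.
\end{theorem}

\begin{theorem}[inclusion]\label{th:incl}
For every $L\in\NP$ there is a family $\Gamma$ of two schemes, without
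difference or free function symbols, such that $\SUD(\Gamma,\subseteq)$ and
$L$ are equivalent under polynomial-time Turing reductions.
\end{theorem}

\subsection{Overall Structure of the Paper}

Section~\ref{sec:defs} defines sets and schemes, and
Section~\ref{sec:examples} gives examples. Section~\ref{sec:basic} provides
three tools for handling solutions. Sections~\ref{sec:union},
\ref{sec:flat} and~\ref{sec:incl} establish Theorems~\ref{th:main},
\ref{th:flat} and~\ref{th:incl}. Related work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. The longer
proofs are collected in Appendix~\ref{app}.

\section{Sets and Schemes of Equations}\label{sec:defs}

\subsection{The Universe}

Fix an infinite set of constants and a finite, possibly empty, set of free
function symbols. \emph{Objects} are generated inductively. A constant is an
object, $f(o_1,\dots,o_n)$ is an object if the $o_i$ are, and a finite set
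of objects is an object. Objects of the first two kinds are
\emph{individuals}. They are not sets, and two of them are equal only if
they have the same symbol and the same arguments.

The \emph{components} of an object are its elements or its arguments. A
collection of objects is \emph{closed} if it contains the components of its
members, and $\cl(A)$ is the least closed collection that includes $A$. The
\emph{constituents} of $o$ are the members of $\cl(\{o\})$. Algorithms store
finite closed collections as acyclic graphs with one node per object.

\subsection{Terms and Schemes}

Terms are built from variables and constants by $\emptyset$, $\{t\}$,
$s\cup t$, $s\setminus t$ and the free function symbols. In a solution of a
system of equations, all arguments of $\cup$ and $\setminus$ must denote
sets. We use the abbreviations
\[
\begin{array}{lll@{\qquad}lll}
\{t_1,\dots,t_n\} &\text{for}& \{t_1\}\cup\dots\cup\{t_n\}, &
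\tp{s,t} &\text{for}& \{\{s\},\{s,t\}\},\\
s\subseteq t &\text{for}& s\cup t=t, &
s\in t &\text{for}& \{s\}\cup t=t.
\end{array}
\]
Longer tuples are nested to the right. Difference gives $s\cap t$, gives
$s\notin t$ as $\{s\}\setminus t=\{s\}$, and gives $s\neq t$ as
$s\notin\{t\}$. The disjunction of $s=t$ and $s'=t'$ is expressed, without
difference, by $\tp{s,s'}\in\{\tp{t,z},\tp{z',t'}\}$ with new variables
$z,z'$.

\begin{definition}\label{def:scheme}
A \emph{scheme} $S(X_1,\dots,X_k;\alpha_1,\dots,\alpha_l)$ is a finite
system of equations with distinguished variables $X_i$, the \emph{set
parameters}, and $\alpha_i$, the \emph{constant parameters}. Its other
variables are \emph{local}.

Let $\Gamma$ be a finite family of schemes. A \emph{constraint} over
$\Gamma$ is an expression $S(Y_1,\dots,Y_k;a_1,\dots,a_l)$, where
$S\in\Gamma$, the $Y_i$ are variables, and the $a_i$ are constants that do
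not occur in $\Gamma$. Repetitions are allowed. An assignment of sets to the
$Y_i$ satisfies the constraint if the equations of $S$ hold for some objects
as values of the local variables.
\end{definition}

For each choice of $a_1,\dots,a_l$, a scheme thus defines a $k$-ary relation
on sets. We call $\Gamma$ \emph{$\cup$-closed} if each of these relations
contains $\bar s\cup\bar t=(s_1\cup t_1,\dots,s_k\cup t_k)$ whenever it
contains $\bar s$ and $\bar t$. The notion of \emph{$\cap$-closed} is
analogous. An input of $\SUD(\Gamma)$ is a finite conjunction of
constraints; $\Gamma$ itself is fixed.

Constant parameters reflect the distinction between $\mathsf{gflat}$ and
$\mathsf{flat}$ terms. For instance, $ACI1$ unification with constants is
generated by $Z=X\cup Y$, $X=\emptyset$ and $X=\{\alpha\}$.

A scheme is $\mathsf{flat}(q)$ if all its terms have the form
$\{e_1,\dots,e_n\}\cup Y_1\cup\dots\cup Y_{q'}$ with $q'\le q$, where the
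$e_i$ are constants or variables, and no variable is used both as an element
and as a set. A solvable system of this kind has a solution in constants and
sets of constants: replace all other elements by one constant.

\section{Examples}\label{sec:examples}

The following constraints are definable by schemes and are $\cup$-closed.

\begin{description}
\item[Joins:] there are $x,y,z$ with $\tp{x,y}\in X$, $\tp{y,z}\in Y$ and
$\{x,z\}\in Z$.
\item[Access rules:] some element of $Y$ is a subset of $X$. Here $Y$ lists
the acceptable combinations of credentials and $X$ holds the credentials
presented.
\item[Guarded inclusions:] $X\subseteq Y$, or $Z$ and $W$ have a common
element.
\item[Creating an object:] $|X|\ge2$, or $X=\{x\}$ and $Y=\{\{x\}\}$ for
some $x$.
\item[Excluding an object:] $|X|\ge2$, or $X=\{x\}$ and $\{x\}\notin Y$ for
some $x$.
\end{description}

By Theorem~\ref{th:main}, all of them can be used together with union and
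ground equations in polynomial time. The last two show why an algorithm
cannot confine itself to the objects of the input. In contrast, each of the
constraints ``$X$ is a singleton'', $X\in Y$, $X\neq Y$ and
$X\cap Y=\emptyset$ makes $\SUD(\Gamma,\cup)$ NP-complete. Examples of
$\cap$-closed constraints are $X\cap Y=\emptyset$, $|X|\le 5$ and
$Y\subseteq\{X\}$.

\section{Basic Systems and Their Solutions}\label{sec:basic}

Let $K$ be a finite closed collection. A \emph{basic system over $K$}
consists of equations
\[
x=y,\qquad x=f(y_1,\dots,y_n),\qquad X=\{y\},\qquad X=Y\cup Z,\qquad
X=Y\setminus Z,\qquad x=o,
\]
where $o$ is a member or a subset of $K$. Any system can be made basic in
polynomial time by naming its subterms. The equation $X=X\cup X$ says that
$X$ is a set.

Let $\sigma$ be a solution of a basic system over $K$ with $m$ variables.
Let $N_\sigma$ consist of $K$ and the values of $\sigma$. An element of a
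value is \emph{anonymous} if it is not in $N_\sigma$. A collection $F$ of
anonymous elements is \emph{separating} if any two distinct sets in
$N_\sigma$ differ on a member of $N_\sigma\cup F$. The collection of all
anonymous elements is separating. So is a suitable one of size at most
$m^2$: take an anonymous element from each value that has one, and from each
symmetric difference of two values that has one.

Call an individual in $N_\sigma\setminus K$ \emph{opaque} if it is not the
value of the left-hand side of an equation $x=f(\bar y)$. Given a separating
$F$, choose pairwise distinct constants $c_w\notin K$ and define $h$ on
$N_\sigma\cup F$ by the first applicable clause:
\[
h(w)=\begin{cases}
w & \text{if } w\in K,\\
c_w & \text{if $w\in F$ or $w$ is opaque},\\
\{h(v): v\in w\cap(N_\sigma\cup F)\} & \text{if $w$ is a set},\\
f(h(w_1),\dots,h(w_n)) & \text{if } w=f(w_1,\dots,w_n).
\end{cases}
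\]

\begin{lemma}[abstraction]\label{le:abs}
The map $h$ is injective, its image is closed, and $h\circ\sigma$ is a
solution. If $F$ contains all anonymous elements, then in addition $h(w)=w$
unless some $c_v$ is a constituent of $h(w)$, and $c_v$ is a constituent of
$h(w)$ only if $v$ is a constituent of $w$.
\end{lemma}

When $F$ contains all anonymous elements we call $h\circ\sigma$ the
\emph{full abstraction} of $\sigma$. With a small $F$, the lemma gives a
solution whose values lie in a closed collection of at most $|K|+m+m^2$
objects. All the problems of this paper are therefore in NP. This is a
version of the familiar small-model construction for multi-level
syllogistic~\cite{FOS,COP}.

The second tool inserts an arbitrary new object wherever a given anonymous
one occurs.

\begin{lemma}[duplication]\label{le:dup}
Let $e\notin N_\sigma$ and $u\notin\cl(N_\sigma)$. Let $d$ fix the constants
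and the objects outside $N_\sigma$. On the other members of $N_\sigma$ put
$d(f(w_1,\dots,w_n))=f(d(w_1),\dots,d(w_n))$ and, for a set $w$,
\[
d(w)=\{d(v):v\in w\}\cup
\begin{cases}\{u\}&\text{if } e\in w,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Then $d\circ\sigma$ is a solution, and $d(w)=w$ unless $e$ is a constituent
of $w$.
\end{lemma}

The third tool solves a single constraint in the presence of large ground
data.

\begin{lemma}[few variables]\label{le:few}
There is an algorithm that decides whether a basic system over $K$ is
solvable and returns a solution if it is. For each fixed number of variables
it runs in polynomial time.
\end{lemma}

The three proofs are in Appendix~\ref{app:basic}.

\section{Unification with Union and Ground Sets}\label{sec:union}

\subsection{The Possible Elements of a Variable}

A \emph{bound} is a finite or cofinite collection of objects. It is
represented by \emph{listing} its members or its non-members, respectively.
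For a $k$-ary relation $R$ on sets and bounds $D=(D_1,\dots,D_k)$, let
$R[D]$ consist of the $\bar s\in R$ with $s_i\subseteq D_i$ for all $i$.

\begin{lemma}[pumping]\label{le:pump}
Consider a basic system over $K$ with $m$ variables whose solutions,
restricted to $X_1,\dots,X_k$, form a relation $R$ on sets that is closed
under union. Let each $D_i$ be a subset of $K$ or be cofinite, and suppose
$R[D]\neq\emptyset$. Put
\[
M_i=\bigcup\{s_i:\bar s\in R[D]\},\qquad J=\{i: M_i\text{ is infinite}\},
\]
and let $\bar s+u$ denote $\bar s$ with $u$ inserted into the coordinates in
$J$.
\begin{enumerate}
\item There is a closed $K^+\supseteq K$ with $|K^+\setminus K|\le m$ such
that $M_i\subseteq K^+$ for $i\notin J$, and for every object $u\notin K^+$
there is $\bar w\in R[D]$ with $\bar w+u\in R$. In particular, $M_i$ is
cofinite for $i\in J$.
\item There is a finite $A_0$ such that $(M_1\cap A,\dots,M_k\cap A)\in R$
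for every finite $A\supseteq A_0$.
\item For fixed $m$, the bounds $M_i$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pump}. Its idea is to take the union of
$m+1$ renamed copies of a tuple. This union is again in $R$, but the $m$
variables that witness this fact cannot name elements of all the copies. An
overlooked copy supplies elements that can be duplicated.

The objects excluded by a cofinite $D_i$ need not lie in $K$, and the size
of $K^+$ does not depend on them. This is what makes the following algorithm
terminate.

\subsection{Decision Algorithm}

Let $\Gamma$ be $\cup$-closed. Regard $Z=X\cup Y$ and $X=g$ as constraints
as well. Each constraint $c$ then defines a union-closed relation $R_c$ on
its distinct variables.

\begin{center}
\begin{tabular}{l}
\hline
\texttt{propagate}:\\
\quad $D(X):={}$all objects, for every variable $X$;\\
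\quad \texttt{repeat}\\
\qquad \texttt{for} each constraint $c$, with distinct variables
$X_1,\dots,X_k$:\\
\qquad\quad \texttt{if} $R_c[D]=\emptyset$ \texttt{then fail};\\
\qquad\quad $(D(X_1),\dots,D(X_k)):=(M_1,\dots,M_k)$, computed by
Lemma~\ref{le:pump};\\
\quad \texttt{until} no bound changes;\\
\quad \texttt{return} $D$\\
\hline
\end{tabular}
\end{center}

\begin{proposition}\label{pr:alg}
For fixed $\cup$-closed $\Gamma$, \texttt{propagate} runs in polynomial time
and fails exactly on the unsolvable inputs of $\SUD(\Gamma,\cup)$. If it
returns $D$, then $D(X)$ is exactly the collection of objects that belong to
$X$ in some solution.
\end{proposition}

\begin{proof}
\emph{Correctness.} Every solution respects the bounds throughout the run,
so failure is justified. Suppose $D$ is returned. Let $A$ be any finite
collection that includes, for every constraint, the $A_0$ of
Lemma~\ref{le:pump}(2). Then $X\mapsto D(X)\cap A$ satisfies all
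constraints. Since $A$ may contain any given object, the last assertion
follows as well.

\emph{Running time.} Each $R_c$ has arity at most $k$ and is defined by a
basic system with at most $m$ variables, where $k$ and $m$ depend only on
$\Gamma$. Let $K_0$ be the closure of the ground objects of $\Gamma$ and of
the input. A \emph{step} is the treatment of one constraint. Let $K_t$ be
the closure of $K_0$ and of all objects listed in bounds before step $t$.
We claim that in any finite part of the run, the steps on a given constraint
$c$ add at most $(2k+1)m$ objects to $K_t$.

The \emph{mode} of $c$ is the set of its variables that have a finite bound.
It can only grow, so at most $k$ steps on $c$ change it. Each of these adds
at most $m$ objects, by Lemma~\ref{le:pump}(1) with $K=K_t$.

The other non-failing steps on $c$ fall into at most $k+1$ groups according
to the mode. Let $t_1<\dots<t_r$ be one group. Apply Lemma~\ref{le:pump}(1)
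with $K=K_{t_1}$ and with the bounds $D$ in force just before step $t_r$.
This is legitimate, because the finite bounds of $c$ were already finite at
$t_1$ and have only shrunk. Here $J$ is the complement of the mode.

Let $j\le r$ and $u\notin K^+\cup K_{t_j}$. There is $\bar w\in R_c[D]$ with
$\bar w+u\in R_c$. The bounds before step $t_j$ include $D$, and the
cofinite ones contain $u$. So $\bar w+u$ respects them, and step $t_j$ does
not exclude $u$ from any cofinite bound. Hence
$K_{t_j+1}\subseteq K_{t_j}\cup K^+$. The whole group thus adds at most $m$
objects, which proves the claim.

So $|K_t|$ never exceeds a number $B$ that is polynomial in the input size.
Each bound changes at most $2B+1$ times, and each step takes polynomial time
by Lemmas~\ref{le:few} and~\ref{le:pump}(3).
\end{proof}

\subsection{Intersection}

\begin{proposition}\label{pr:cap}
If $\Gamma$ is $\cap$-closed, then $\SUD(\Gamma,\cap)$ is in $\PP$.
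\end{proposition}

\begin{proof}
Maintain finite lower bounds $L(X)$, initially empty. Given a constraint,
fail if no tuple above the lower bounds satisfies it. Otherwise there is a
least such tuple, and we raise the bounds to it. Lemma~\ref{le:few} computes
it: find one tuple, and test for each of its elements and coordinates
whether some tuple omits that element there.

Every solution stays above $L$, and when no bound changes, $L$ is a
solution. Write the whole input as a basic system over $K_0$ with $n$
variables. If it is solvable, Lemma~\ref{le:abs} gives a solution inside a
closed collection of at most $|K_0|+n+n^2$ objects. We may therefore fail as
soon as $\cl(\bigcup_X L(X))$ exceeds this size, and the running time is
polynomial.
\end{proof}

\subsection{Hardness}

\begin{proposition}\label{pr:hard}
If $\Gamma$ is not $\diamond$-closed, where $\diamond\in\{\cup,\cap\}$, then
$\SUD(\Gamma,\diamond)$ is NP-hard.
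\end{proposition}

\begin{proof}
Let $\diamond=\cup$. Choose a relation $R$ of $\Gamma$ and
$\bar s,\bar t\in R$ with $\bar s\cup\bar t\notin R$. Let $G$ be the union
of all coordinates of $\bar s$ and $\bar t$. Let $\mathbf B$ be the finite
structure on the subsets of $G$ whose relations are the restriction of $R$,
the graph of $\cup$, and all one-element unary relations. Since
$X\subseteq G$ is expressible, the constraint satisfaction problem of
$\mathbf B$ reduces to $\SUD(\Gamma,\cup)$.

Let $f$ be a polymorphism of $\mathbf B$, that is, an operation preserving
its relations. Then $f(X,\dots,X)=X$ and $f$ commutes with union. So
$f(X_1,\dots,X_n)$ is the union of the sets
$f(\emptyset,\dots,\{u\},\dots,\emptyset)$, with $\{u\}$ in a position $i$
such that $u\in X_i$. Each of these is included in
$f(\{u\},\dots,\{u\})=\{u\}$. Consequently there are nonempty index sets
$I_f(u)$ such that
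\[
u\in f(X_1,\dots,X_n)\iff u\in X_i\text{ for some } i\in I_f(u).
\]

Suppose that for every $u\in G$ some $f$ has $|I_f(u)|\ge2$. By identifying
arguments we may take $f$ binary. For binary $f$ and $g$, the polymorphism
$g(f(X,Y),f(Y,X))$ has index set $\{1,2\}$ wherever $f$ or $g$ does.
Repeating this composition shows that $\cup$ is a polymorphism, contrary to
the choice of $\bar s,\bar t$.

Hence, for some $u$, every polymorphism acts on $\{\emptyset,\{u\}\}$ as a
projection. It therefore preserves the ternary relation on this pair that
says ``exactly one coordinate is $\{u\}$''. A relation preserved by all
polymorphisms of a finite structure is definable in it by an existentially
quantified conjunction of atoms~\cite{Gei,BKKR}. This gives a reduction from
positive 1-in-3 satisfiability, which is NP-complete~\cite{Sch}.

For $\diamond=\cap$, apply the same argument to the isomorphic structure
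obtained by taking complements in $G$.
\end{proof}

\subsection{Recognizing the Tractable Families}

\begin{proposition}\label{pr:meta}
Let $\diamond\in\{\cup,\cap\}$. Whether a finite family is
$\diamond$-closed is decidable for schemes without difference, and
undecidable for arbitrary schemes.
\end{proposition}

The proof is in Appendix~\ref{app:meta}.
Propositions~\ref{pr:alg}--\ref{pr:meta}, with membership in NP, give
Theorem~\ref{th:main}.

\subsection{Discussion}

On a finite domain, closure under a semilattice operation always implies
tractability~\cite{JCG}. For nested sets it does not. The image constraints
$Y=\{f(x):x\in X\}$ are closed under union, yet together with union and
ground equations they express $ACI1$ unification with homomorphisms, which
is EXPTIME-complete~\cite{BN}. Lemma~\ref{le:pump} shows that no scheme
defines such a constraint, since the possible elements of $Y$ form neither a
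finite nor a cofinite collection.

\section{Flat Schemes}\label{sec:flat}

We construct flat schemes that can state a satisfiability problem on $n+3$
propositional variables only when $n$ belongs to a prescribed set $A$. The
obstacle is that flat terms have no tuples. An input may combine its
variables arbitrarily, so a set cannot be tied to a separate record of how
it was built. We therefore use a model of computation whose intermediate
results are single numbers, and represent these by cardinalities.

\subsection{Conjunctive Sets of Numbers}

A \emph{grammar} has finitely many nonterminals and finitely many rules of
the forms
\[
N\to 1\qquad\text{and}\qquad N\to(P_1+Q_1)\ \&\ \cdots\ \&\ (P_r+Q_r).
\]
It assigns to the nonterminals the least sets $\ell(N)$ of positive integers
such that $1\in\ell(N)$ for each rule of the first form, and
$\bigcap_j(\ell(P_j)+\ell(Q_j))\subseteq\ell(N)$ for each rule of the
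second. These are the conjunctive grammars over one letter, in binary normal
form~\cite{Okh01}, and we call the sets $\ell(N)$ \emph{conjunctive}. We use
the following result of Je\.z and Okhotin.

\begin{fact}[\cite{JO}]\label{fa:JO}
Let $H$ be a language of nonempty words over the digits $1,\dots,k-1$ that
is the intersection of two linear context-free languages. The numbers whose
base-$k$ notation is in $H$ form a conjunctive set, and a grammar for it can
be computed.
\end{fact}

They prove this for all languages without leading zeros that are accepted by
trellis automata. These include the intersections of linear context-free
languages~\cite{Okh04}.

\subsection{The Schemes}

Let $A$ be conjunctive. By repeating conjuncts and making copies of
nonterminals, we may assume that every rule of the second form has $r\ge2$
and $2r$ distinct nonterminals on its right, and that
$A=\ell(A_1)=\ell(A_2)$ for two distinct nonterminals $A_1,A_2$.

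Regard the nonterminals as constants, called \emph{tags}. Let $\Sigma$
consist of the tags and two further constants $0$ and $1$. For a condition
$\psi$, let $[\psi]$ be $\Sigma$ if $\psi$ holds and $\emptyset$ otherwise.
The family $\Gamma_A$ consists of the following schemes.

\begin{description}
\item[$\mathit{Leaf}(X;\alpha)$,] for each rule $N\to1$:\quad
$X=\{\alpha,N\}$.

\item[$\mathit{Rule}(X,Y_1,Z_1,\dots,Y_r,Z_r)$,] for each rule of the second
form. Let $\psi$ say that $Y_j\cap Z_j\neq\emptyset$ for some $j$. The
scheme requires $N\in X$ and, for all $j$,
\[
P_j\in Y_j,\quad Q_j\in Z_j,\quad
X\cup\Sigma=Y_j\cup Z_j\cup\Sigma,\quad
X\subseteq Y_j\cup Z_j\cup\{N\}\cup[\psi].
\]

\item[$\mathit{Clause}(T,Y_1,Y_2;\alpha_1,\alpha_2,\alpha_3)$,] for each
triple of signs. Let $\psi$ be $A_2\in Y_1\vee A_1\in Y_2$. The scheme has
local variables $z_i\in\{\alpha_i,0\}$, for $i=1,2,3$. Let $\lambda_i$ be
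$\alpha_i\in T$ if the $i$-th sign is positive, and $z_i=0$ otherwise. The
scheme requires $\psi\vee\lambda_1\vee\lambda_2\vee\lambda_3$ and, for
$j=1,2$,
\[
A_j\in Y_j,\qquad T\subseteq Y_j\cup\{0,z_1,z_2,z_3\}\cup[\psi].
\]
\end{description}

A \emph{certificate} for $N$ is a set $B\cup\{N\}$ with
$B\cap\Sigma=\emptyset$ and $|B|\in\ell(N)$. The first two schemes build
certificates. A variable that is not built correctly is free to contain all
of $\Sigma$, which switches off the clauses that depend on it.

\begin{lemma}\label{le:gadget}
The schemes of $\Gamma_A$ can be written as $\mathsf{flat}(2)$ schemes whose
constants are in $\Sigma$.
\end{lemma}

\begin{proof}
We first express positive Boolean combinations of memberships. Give each
subformula a flag $b$ with $\{b,b'\}=\{0,1\}$. For an atom $e\in t$, use new
variables $z,z'$ and require
\[
e\in t\cup\{z\},\qquad e\in t\cup\{z'\},\qquad 1\in\{z,b'\},\qquad
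0\in\{z',b\}.
\]
If $b=1$, then $z=1$ and $z'=0$, and the conditions say $e\in t$. If $b=0$,
they hold with $z=z'=e$. For a disjunction of subformulas with flags
$b_1,b_2$, require $1\in\{b',b_1,b_2\}$. For a conjunction, require
$1\in\{b',b_1\}$ and $1\in\{b',b_2\}$. Require $1\in\{b\}$ at the root.

This covers $e=e'$, which is $e\in\{e'\}$, and $Y\cap Z\neq\emptyset$, which
is $z\in Y\wedge z\in Z$ with $z$ local. Next, let $t$ be a term that lists
an element $e$. To express $X\subseteq t\cup[\psi]$, take a variable $z_s$
for each $s\in\Sigma$, require $z_s=e\vee(z_s=s\wedge\psi)$, and write
$V=t\cup\{z_s:s\in\Sigma\}$ and $X\cup V=V$.
\end{proof}

\subsection{Results for Flat Schemes}

Let $\SAT_A$ consist of the pairs $(1^n,\varphi)$ such that $n\in A$ and
$\varphi$ is a satisfiable conjunction of clauses, with at most three
literals each, over $v_1,\dots,v_{n+3}$.

\begin{lemma}\label{le:equiv}
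$\SAT_A$ reduces to $\SUD(\Gamma_A)$ by a polynomial-time many-one
reduction, and $\SUD(\Gamma_A)$ is decidable in polynomial time with an
oracle for $\SAT_A$.
\end{lemma}

\begin{lemma}\label{le:gaps}
\begin{enumerate}
\item For every computable function $r$ there is a conjunctive set $A$ with
both of the following properties.
\begin{itemize}
\item[(G)] For infinitely many $m$, $A$ has no element in $(m,r(m)]$.
\item[(D)] For infinitely many $m$, $A$ meets $[n,n^{16}]$ for every
$n\in(m,r(m)]$.
\end{itemize}
\item From a Turing machine one can compute a grammar for a set $A$ that is
empty if the machine does not halt, and meets $[n,n^{16}]$ for all large $n$
if it halts.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:equiv} and~\ref{app:gaps}. What
remains is Ladner's delayed diagonalization~\cite{Lad}.

\begin{proof}[Proof of Theorem~\ref{th:flat}]
Let $\SAT$ be the NP-complete problem obtained by allowing all $n\ge1$. Let
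$E_1,E_2,\dots$ enumerate the clocked polynomial-time oracle machines. For
finite $F$ the problem $\SAT_F$ is in P. Since $\PP\neq\NP$, for all $i,m$
and $F\subseteq[1,m]$, the machine $E_i$ with oracle $\SAT_F$ gives a wrong
answer to some instance $(1^n,\varphi)$ of $\SAT$ with $n>m$. Find the first
such instance by search. Let $r(m)$ exceed both $n$ and the running time on
that instance, for all $i\le m$ and all $F\subseteq[1,m]$. Take $A$ from
Lemma~\ref{le:gaps}(1).

Suppose $E_i$ decides $\SAT$ with oracle $\SAT_A$. Choose $m\ge i$ as in (G)
and put $F=A\cap[1,m]$. The oracles $\SAT_A$ and $\SAT_F$ agree on queries
of length at most $r(m)$. So $E_i$ errs on the instance found above, a
contradiction.

Suppose $\SAT_A\in\PP$. Some $E_i$ then ignores its oracle and accepts
$(1^n,\varphi)$ exactly when $(1^{n'},\varphi)\in\SAT_A$ for some
$n'\in[n,n^{16}]$. For $m\ge i$ as in (D), this machine is correct on all
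instances with $m<n\le r(m)$, again a contradiction. By
Lemma~\ref{le:equiv}, $\Gamma_A$ proves the first assertion.

For the second assertion take $A$ from Lemma~\ref{le:gaps}(2). Then
$\SUD(\Gamma_A)$ is in P if the machine does not halt. If it halts, the same
padding shows that $\SUD(\Gamma_A)$ is NP-hard.
\end{proof}

\subsection{Discussion}

The scheme $\mathit{Rule}$ contains a union, but Theorem~\ref{th:main} does
not apply to it. Its arguments must carry tags, while a set $T$ under an
effective clause cannot, so the union is never available on the sets that
hold truth assignments. The construction also uses the fact that constant
parameters are replaced by constants and not by variables.

\section{Unification with Inclusion and Ground Sets}\label{sec:incl}

For Theorem~\ref{th:incl} we make the steps of a nondeterministic machine
injective by recording its past moves, as in~\cite{Ben}. We make them
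functional by also recording its future moves. A ground set can then fix an
entire computation, but cannot fix only some of its choices.

Let $L\in\NP$ be a language over $\{0,1\}$. We may assume that it contains
the empty word. Take a nondeterministic Turing machine $M$ for $L$ that
first checks deterministically that its input is a binary word followed by
an end marker $\$$, and blocks if it is not. All branches then run for the
same polynomial number of steps, after which the rejecting ones block and
the accepting ones run forever.

Represent the tape by two stacks with bottom marker $\$$, below which $M$
never looks. A move $\delta$ has the form
$(q,\beta U,\gamma V)\to(q',\beta'U,\gamma'V)$ for words
$\beta,\gamma,\beta',\gamma'$. Here $\beta U$ abbreviates
$\tp{b_1,\dots,b_n,U}$ when $\beta=b_1\cdots b_n$. Regard symbols, states
and moves as constants, along with $\mathit{st}$, $\mathit{in}$ and
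$\mathit{nil}$, and put
\[
l_\delta=\tp{\mathit{st},P,\tp{\delta,F},q,\beta U,\gamma V},\qquad
r_\delta=\tp{\mathit{st},\tp{\delta,P},F,q',\beta'U,\gamma'V},
\]
with separate local variables $P,F,U,V$ for each $\delta$. The two schemes
are
\begin{align*}
\mathit{Step}(X,Y):&\quad X=\{x\},\quad Y=\{y\},\quad
\tp{x,y}\in\{\tp{l_\delta,r_\delta}:\delta\text{ a move}\};\\
\mathit{Start}(X,W):&\quad
X=\{\tp{\mathit{st},\mathit{nil},F,q_0,\tp{\$,\mathit{nil}},V}\},\quad
W=\{\tp{\mathit{in},V}\}.
\end{align*}
Appendix~\ref{app:incl} shows that they prove Theorem~\ref{th:incl}.

\section{Related Work}\label{sec:related}

\begin{description}
\item[Set unification.]
The polynomial and NP-complete cases
in~\cite{KN86,KN92,HK,DPR} concern entire syntactic classes of equations.
For the flat classes, the tractable systems are handled by treating each
constant as a separate propositional Horn problem. That decomposition is not
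available for the constraints of Section~\ref{sec:examples}, which link
different elements and create new ones.

\item[Boolean set constraints.]
The closest earlier work is that of Bodirsky, Hils and
Krimkevich~\cite{BHK}, who identify a maximal tractable class of relations
definable in the Boolean algebra of sets. Their language has no membership,
singleton or ground sets other than the empty and the full set. The boundary
is different there. Their class contains both intersection and $X\neq Y$, a
combination that is NP-complete once ground sets are present.

\item[Computable set theory.]
Cantone, De Domenico, Maugeri and Omodeo~\cite{CDMO} and
Maugeri~\cite{Mau} classify fragments of multi-level syllogistic obtained by
selecting symbols from a fixed list. Theorem~\ref{th:main} ranges over all
existentially definable constraints. It assumes ground sets and one lattice
operation, so it does not subsume those taxonomies.

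\item[Constraint satisfaction.]
Classifying the expansions of a fixed basic operation is an established
approach on infinite domains~\cite{BJO}. Our hardness proof uses the
standard polymorphism method, and \texttt{propagate} is a form of arc
consistency~\cite{JCG}. Propagation of set bounds over a given finite
universe is familiar from the work of Gervet~\cite{Ger}. The new ingredient
is Lemma~\ref{le:pump}, which yields termination and completeness when the
universe is not given.

\item[Failures of dichotomy.]
Feder and Vardi~\cite{FV} show that certain logical extensions of
finite-domain constraint satisfaction capture all of NP. Bodirsky and
Grohe~\cite{BG} show that arbitrary infinite domains capture all
computational problems. Theorem~\ref{th:incl} belongs to this tradition.
Theorem~\ref{th:flat} uses only flat equations, and its computational power
comes from the theorem of Je\.z and Okhotin~\cite{JO}.
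\end{description}

\section{Conclusions}\label{sec:concl}

The table summarizes the results for finite families of schemes.

\begin{center}
\begin{tabular}{l|l|l}
Also available & Schemes & Complexity\\ \hline
union, ground sets & arbitrary & P if $\cup$-closed, otherwise NP-complete\\
intersection, ground sets & arbitrary & P if $\cap$-closed, otherwise
NP-complete\\
inclusion, ground sets & nested & all of NP, up to polynomial Turing
equivalence\\
nothing & $\mathsf{flat}(2)$ & includes intermediate problems, if
$\PP\neq\NP$
\end{tabular}
\end{center}

For a solver built on union and ground sets, one closure property determines
which further constraints are tractable, and one propagation algorithm
handles all of them. We leave open whether $\mathsf{flat}(0)$ or
$\mathsf{flat}(1)$ schemes obey a dichotomy, and whether union without
ground sets suffices for one.

\appendix
\section{Proofs}\label{app}

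\subsection{Solutions of Basic Systems}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{le:abs}]
Since $K$ is closed, the last two clauses defining $h$ are valid for members
of $K$ too. The image of $h$ is closed by construction.

Suppose $h(v)=h(w)$. If this object is a constant, then $v=w$. Otherwise $v$
and $w$ lie in $N_\sigma$, and are both sets or have the same function
symbol. By induction on their height, they have the same elements in
$N_\sigma\cup F$ or the same arguments. As $F$ is separating, $v=w$.

On sets of $N_\sigma$, the map $h$ intersects with $N_\sigma\cup F$ and then
takes the image under an injection. It therefore preserves the equations for
union and difference. It preserves $X=\{y\}$ because
$\sigma(y)\in N_\sigma$, and $x=f(\bar y)$ because $\sigma(x)$ is not
opaque. It preserves $x=o$ because it fixes the values that are members or
subsets of $K$. The two additional properties follow by induction on $w$,
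since no element is dropped in a full abstraction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dup}]
By induction, if $d(w)\neq w$, then $e$ is a constituent of $w$ and $u$ is a
proper constituent of $d(w)$. No member of $\cl(N_\sigma)$ has $u$ as a
constituent. Hence $d(w)\neq u$ for $w\in\cl(N_\sigma)$.

The map $d$ is injective on $\cl(N_\sigma)$. Indeed, let $d(v)=d(w)$. If
this object does not have $u$ as a constituent, then $v=d(v)=d(w)=w$.
Otherwise $v,w\in N_\sigma$, they are of the same kind, and by induction
they have the same components.

It follows that $d$ preserves union and difference of values, with $u$
following the memberships of $e$. It preserves $X=\{y\}$ since
$\sigma(y)\neq e$, and $x=f(\bar y)$ by definition. It preserves $x=o$ since
all constituents of $o$ lie in $N_\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:few}]
Let $m$ be the number of variables, and obtain $K'$ by adding $m+m^2$
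constants to $K$. By Lemma~\ref{le:abs} it suffices to look for a solution
with two properties: $K'$ together with the values is closed, and each value
outside $K'$ is a set or a function symbol applied to values. Let
$v_1,\dots,v_p$ be the distinct values outside $K'$, in order of
nondecreasing height.

The \emph{outline} of such a solution records which member of $K'$, or which
index $i$, is assigned to each variable. It also records which $v_i$ are
sets, which values belong to each of these, and the symbols and arguments of
the other $v_i$. For fixed $m$ there are polynomially many outlines, and we
try them all.

It remains to choose, for every $u\in K'$ that is not a value, its
\emph{row} $b(u)=\{i:u\in v_i\}$. Let $B_u$ consist of the rows for which,
in every equation between sets, $u$ belongs to both sides or to neither.
This family is computable from the outline and $u$.

We must also keep the values distinct. Consider a set $v_i$ and another set,
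either in $K'$ or among the $v_j$, that contains the same values as $v_i$.
We \emph{require} that the two differ at some $u$. There are at most
$n=m|K'|+m^2$ such requirements.

Suppose we change the rows of a solution, keeping $b(u)\in B_u$ and meeting
all requirements. By induction on $i$, the resulting $v_i$ are still
pairwise distinct and outside $K'$. Thus all memberships are as recorded,
and we again have a solution.

Group the objects $u$ according to $B_u$; there are at most $2^{2^m}$
groups. Put $t=\lceil 2^m\ln 2n\rceil$ and call a group \emph{large} if it
has more than $t$ members. In each large group, mark the first $t$ members
and give the others the first row of $B_u$. We claim that this loses no
solvable outline.

Start from a solution and keep its rows in the groups that are not large.
Choose the rows of the marked objects independently and uniformly from
$B_u$. A requirement depends on one bit of each row: whether $i\in b$, when
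$v_i$ is compared with a member of $K'$, and whether exactly one of $i,j$ is
in $b$, when it is compared with $v_j$. If this bit is constant on $B_u$ in
every large group, the requirement holds as it did before. Otherwise it
fails with probability at most $(1-2^{-m})^t\le1/(2n)$. So some choice meets
all requirements, which proves the claim.

Only $O(\log|K'|)$ rows remain free for fixed $m$. We enumerate their
polynomially many choices and test each resulting assignment.
\end{proof}

\subsection{The Pumping Lemma}\label{app:pump}

\begin{proof}[Proof of Lemma~\ref{le:pump}]
Let $K^*$ be the closure of $K$ and of the objects excluded by the cofinite
$D_i$. A constant is \emph{new} if it is outside $K^*$. An object is
\emph{generic} if it has a new constant as a constituent. Permutations of
the new constants preserve $R$, the $D_i$ and hence the $M_i$. So a finite
$M_i$ has no generic member.

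All full abstractions below are taken over $K$, with new constants $c_w$.
Such an abstraction keeps a tuple inside $R[D]$: it fixes subsets of $K$,
and every element that it changes becomes generic. Note also that $R[D]$ is
closed under union.

\emph{A tuple with new constants.} For $i\in J$, some tuple of $R[D]$ has
more than $|K|+m$ elements in coordinate $i$. One of them is anonymous, so
after full abstraction that coordinate contains a new constant. Taking
unions, we obtain $\bar s\in R[D]$ such that $s_i$ contains a new constant
for every $i\in J$, and $s_i=M_i$ for $i\notin J$.

\emph{An overlooked copy.} Take $m+1$ copies of $\bar s$, renamed so that no
two share a new constant. Let $\bar w\in R[D]$ be their union, let $\tau$ be
a solution with tuple $\bar w$, and put $W=w_1\cup\dots\cup w_k$. Each
member of $W$ involves new constants of at most one copy, and $N_\tau$ has
at most $m$ generic members. So there is a copy none of whose new constants
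is a constituent of a member of $W\cap N_\tau$. Therefore:
\begin{quote}
$(*)$\quad For each $i\in J$ there is a new constant $e_i\in w_i$ that is
not a constituent of any member of $W\cap N_\tau$. In particular
$e_i\notin N_\tau$.
\end{quote}

Let $u\notin\cl(N_\tau)$ and apply Lemma~\ref{le:dup} with $e=e_i$. By
$(*)$, the map $d$ fixes every member of $W$. Its effect on $\bar w$ is thus
to insert $u$ into the coordinates that contain $e_i$. These include $i$ and
lie in $J$. Taking the union over $i\in J$ gives
\begin{equation}\label{eq:pump}
\bar w+u\in R\qquad\text{for all } u\notin\cl(N_\tau).
\end{equation}

\emph{Part (1).} Replace $\tau$ by its full abstraction, and $\bar w$ and
the $e_i$ by their images. Property $(*)$ is preserved, by injectivity and
the last assertion of Lemma~\ref{le:abs}. Hence (\ref{eq:pump}) still holds.
For $i\notin J$, the image of $w_i$ lies in $M_i$ and so has no generic
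member. Its elements were therefore unchanged, and still $w_i=M_i$.

Now $\cl(N_\tau)$ consists of $N_\tau$ and new constants. Let $K^+$ consist
of its non-generic members. Then $K^+$ is closed,
$K\subseteq K^+\subseteq N_\tau$, and $M_i\subseteq K^+$ for $i\notin J$.
Let $u\notin K^+$. If $u$ is not generic, (\ref{eq:pump}) applies. If $u$ is
generic, it applies after renaming the new constants of $\tau$ apart from
those of $u$. Finally, if $u\notin K^+\cup K^*$, then $\bar w+u\in R[D]$. So
$M_i$ is cofinite for $i\in J$.

\emph{Part (2).} Let $E=\cl(N_\tau)\cup K^*$. By taking a finite union,
choose $\bar t\in R[D]$ with $t_i\supseteq w_i\cup(M_i\cap E)$ for all $i$.
Put $A_0=\bigcup_i t_i$. For finite $A\supseteq A_0$,
\[
(M_1\cap A,\dots,M_k\cap A)=\bar t\ \cup\bigcup_{u\in A\setminus E}(\bar w+u),
\]
and every tuple on the right lies in $R[D]$.

\emph{Part (3).} We may take $K=K^*$. Each query below is then a basic
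system with boundedly many variables, and is answered by
Lemma~\ref{le:few}.

We have $i\in J$ exactly when a given new constant can occur in coordinate
$i$. This determines $J$ and supplies witnessing tuples. For $i\notin J$,
ask repeatedly for a tuple whose $i$-th coordinate has an element not yet
found. By part (1), all elements found lie in $K^+$, so this yields $M_i$
after at most $|K|+m+1$ queries.

Now form $\bar s$ and the union $\bar w$ of its $m+1$ copies, and compute a
solution $\tau$ with tuple $\bar w$. By (\ref{eq:pump}), the complement of
each $M_i$ with $i\in J$ lies in $\cl(N_\tau)$, which has polynomial size.
Test its members one at a time.
\end{proof}

\subsection{The Closure Condition}\label{app:meta}

\begin{proof}[Proof of Proposition~\ref{pr:meta}]
\emph{Without difference.} Up to renaming, there are finitely many choices
of the constant parameters. So consider one relation $R$, defined by a basic
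system over $K$ with $m$ variables and no difference. Suppose
$\bar s,\bar t\in R$ and $\bar s\diamond\bar t\notin R$. View the two
witnesses as one solution $\sigma$ of a system with $2m$ variables. We bound
the size of such a counterexample.

Pass to the full abstraction $h\circ\sigma$. The substitution
$c_w\mapsto w$ extends to a map $g$ on objects that fixes $K$ and commutes
with union, singleton and the function symbols. So $g$ preserves $R$. Since
$g\circ h$ is the identity, $g$ maps $h(\bar s)\diamond h(\bar t)$ to
$\bar s\diamond\bar t$. The abstraction is thus still a counterexample. We
may therefore assume that the anonymous elements are constants, and that
within $\cl(N_\sigma)$ they occur as components only of values that are
sets.

Call two of these constants \emph{twins} if they belong to the same values.
There are at most $2^{2m}$ classes of twins. Suppose a class has more than
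$m+1$ members, and delete one of them, $z$, everywhere. By
Lemma~\ref{le:abs}, the resulting tuples $\bar s',\bar t'$ are in $R$.

Suppose $\bar s'\diamond\bar t'\in R$, with witness $\tau$. Some remaining
twin $y$ of $z$ is not a value of $\tau$. Let $p$ be the map on objects that
inserts $z$, at every depth, into each set containing $y$. It fixes $K$ and
commutes with union, with the function symbols, and with every singleton
other than $\{y\}$. Hence $p\circ\tau$ is a solution. Moreover $p$ is
injective on objects not involving $z$, and maps $\bar s',\bar t'$ back to
$\bar s,\bar t$. The tuple of $p\circ\tau$ is therefore
$\bar s\diamond\bar t$, a contradiction.

So deletion preserves being a counterexample, and there is one inside a
closed collection of at most $|K|+2m+(m+1)2^{2m}$ objects. There are
finitely many candidates up to renaming, and Lemma~\ref{le:few} tests each.

\emph{With difference.} Take a deterministic two-counter machine and add a
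third counter that counts its steps. Encode $0$ by $\emptyset$, $n+1$ by
$\{n\}$, and configurations by tuples. The step relation $x\vdash y$ is a
finite disjunction of equations with local variables. Let $x_0$ be the
initial configuration, and consider the scheme
\[
R(X,Y):\qquad x_0\notin X\ \vee\ (x\in X\wedge x\vdash y\wedge y\notin X)
\ \vee\ Y\neq\{a,b\}.
\]
If the machine does not halt, no finite $X$ contains its run. Then $R$ holds
for all pairs of sets and is $\diamond$-closed. If it halts, let $X$ be the
set of configurations of its run. Then $R(X,Y)$ means $Y\neq\{a,b\}$, which
is closed under neither union nor intersection.
\end{proof}

\subsection{Correspondence between $\SUD(\Gamma_A)$ and $\SAT_A$}
\label{app:equiv}

\begin{proof}[Proof of Lemma~\ref{le:equiv}]
We use the following observation. Suppose the arguments $Y_j,Z_j$ of a
$\mathit{Rule}$ constraint are certificates for $P_j,Q_j$, and $\psi$ is
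false. Then the constraint holds exactly when all the sets
$(Y_j\cup Z_j)\setminus\Sigma$ equal one set $B$ and $X=B\cup\{N\}$. This is
because $\{P_1,Q_1,N\}\cap\{P_2,Q_2,N\}=\{N\}$. Since each $Y_j$ is disjoint
from $Z_j$, such an $X$ is a certificate for $N$.

\medskip
\emph{From $\SAT_A$ to $\SUD(\Gamma_A)$.} Given $(1^n,\varphi)$, compute all
$\ell(N)\cap[1,n]$ by dynamic programming. If $n\notin A$, output a fixed
unsolvable input. Two $\mathit{Leaf}$ constraints with the same variable and
different constants will do; we may assume that the grammar has a rule
$N\to1$, by adding an unused nonterminal. Otherwise rewrite $\varphi$ so
that every clause has three distinct variables, and regard
$v_1,\dots,v_{n+3}$ as constants.

Consider a clause on $a_1,a_2,a_3$, and let $b_1,\dots,b_n$ be the other
propositional variables. For every interval $I\subseteq[1,n]$ and
nonterminal $N$ with $|I|\in\ell(N)$, introduce a variable $X_{N,I}$. Give
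it one $\mathit{Leaf}$ or $\mathit{Rule}$ constraint that follows the last
rule of a derivation of $|I|$, splitting $I$ into a prefix and a suffix for
each conjunct. By the observation, the unique solution of these constraints
is $X_{N,I}=\{b_i:i\in I\}\cup\{N\}$. Add
\[
\mathit{Clause}(T,X_{A_1,[1,n]},X_{A_2,[1,n]};a_1,a_2,a_3)
\]
with the signs of the clause. Its condition $\psi$ is false. So it says that
$T\subseteq\{0,v_1,\dots,v_{n+3}\}$ and that the clause holds when exactly
the variables in $T$ are true. Doing this for all clauses, with the same
$T$, gives the reduction.

\medskip
\emph{From $\SUD(\Gamma_A)$ to $\SAT_A$.} Let $C$ be the set of constants
supplied as arguments in the input, so that $C\cap\Sigma=\emptyset$. We sort
the variables into three kinds.

\emph{Forced variables.} A $\mathit{Leaf}$ constraint forces the value of
its variable. If all $Y_j,Z_j$ of a $\mathit{Rule}$ constraint are forced
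and make $\psi$ false, the observation either forces $X$ or refutes the
input. Repeat this until nothing changes. Reject whenever a variable
receives two values, or a forced value lacks a tag that some constraint
requires of it. Each forced value is a certificate and is taken in every
solution.

\emph{Choice variables.} A $\mathit{Clause}$ constraint is \emph{live} if
$Y_1$ and $Y_2$ are forced. Its first argument $T$ is then a choice
variable. The condition $\psi$ of a live constraint is false, so every
solution has $T\cap\Sigma\subseteq\{A_1,0\}\cap\{A_2,0\}=\{0\}$. Every
argument position other than the first of $\mathit{Clause}$ requires a tag.
We therefore reject if a choice variable occurs in such a position. In
particular, no choice variable is forced.

\emph{Slack variables.} These are all the others.

Consider the following conditions on sets $d(X)\subseteq C$, for $X$ forced
or slack:
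\begin{itemize}
\item for forced $X$, $d(X)$ is its value minus $\Sigma$;
\item $d(X)=d(Y_j)\cup d(Z_j)$ for each $\mathit{Rule}$ constraint and each
$j$;
\item $d(T)\subseteq d(Y_j)\cup\{a_1,a_2,a_3\}$, for $j=1,2$ and each
$\mathit{Clause}$ constraint whose $T$ is not a choice variable.
\end{itemize}
Every solution $\sigma$ satisfies them with $d(X)=\sigma(X)\cap C$. For each
constant of $C$ they form a dual Horn formula. So in polynomial time we
either reject or find their greatest solution $d$. The \emph{canonical
assignment} gives each forced variable its value and each slack variable $X$
the value $d(X)\cup\Sigma$.

The canonical assignment satisfies all constraints without choice variables.
The $\mathit{Leaf}$ constraints, the tag requirements and the equations
$X\cup\Sigma=Y_j\cup Z_j\cup\Sigma$ hold by construction. The inclusions of
a $\mathit{Rule}$ constraint follow from these equations if $\psi$ is true.
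If $\psi$ is false, no $Y_j$ or $Z_j$ is slack, since a slack one would
contain the tag of its partner. Then $X$ was forced by this very constraint,
which therefore holds. A $\mathit{Clause}$ constraint that is not live has a
slack $Y_j$. So its $\psi$ is true, and we take $z_i=a_i$.

If $\sigma$ is any solution, the canonical assignment extends to a solution
by giving each choice variable $T$ the value $\sigma(T)\cap C$. In a live
constraint the $Y_j$ are unchanged and the same $z_i$ work. In any other
$\mathit{Clause}$ constraint $\psi$ is true, we take $z_i=a_i$, and we use
$\sigma(Y_j)\cap C\subseteq d(Y_j)$.

Hence the input is solvable exactly when each choice variable $T$ separately
has a value $T\subseteq C$ satisfying its constraints under the canonical
assignment. A live constraint confines $T$ to at most $n+3$ constants, where
$n=|Y_1\setminus\Sigma|\in A$. Each constraint on $T$ excludes certain
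constants from $T$ and puts a condition on $T\cap\{a_1,a_2,a_3\}$. These
conditions are clauses with at most three literals. So one query to $\SAT_A$
per choice variable completes the decision.
\end{proof}

\subsection{Conjunctive Sets with Gaps}\label{app:gaps}

\begin{proof}[Proof of Lemma~\ref{le:gaps}]
Let $M$ be a deterministic one-tape Turing machine that runs forever on the
blank tape, with some of its states declared \emph{open}. Let
$C_0,C_1,\dots$ be its configurations, each written over the cells visited
so far. With $R$ denoting reversal, put
\[
H_t=C_0\#C_2\#\cdots\#C_{2t}\ \$\ C_{2t+1}^R\#\cdots\#C_3^R\#C_1^R .
\]
As in~\cite{BB}, the words $H_t$ with $C_{2t+1}$ open form the intersection
of two linear context-free languages. Both match blocks from the outside
inwards. The first checks the steps $C_{2i}\vdash C_{2i+1}$. The second
checks that $C_0$ is initial, the steps $C_{2i+1}\vdash C_{2i+2}$, and that
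the block after $\$$ is open.

Read the symbols as nonzero digits in a base $k$, and let $n_t$ be the
number denoted by $H_t$. By Fact~\ref{fa:JO}, the set
$A=\{n_t:C_{2t+1}\text{ is open}\}$ is effectively conjunctive. A
configuration grows by at most one symbol per step, so
$|H_t|<|H_{t+1}|\le8|H_t|$. As $|H_t|\ge2$, this gives
$n_t<n_{t+1}\le n_t^{16}$. Thus every interval $[n,n^{16}]$ with $n\ge n_0$
contains some $n_t$.

For (2), let $M$ simulate the given machine in non-open states, and stay in
open states forever once that machine halts.

For (1), we may assume $r(m)>m$. Let $M$ mark the cells it visits and work
in stages, alternately using only open states and only non-open states. If
$j$ cells have been visited at the start of a stage, $M$ computes
$r(m)^{16}$ for $m=2^{2^{j^2}}$ and then visits that many further cells.

The machine visits infinitely many cells, so it never repeats a
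configuration. It has therefore made $2^{O(j)}$ steps before this stage. If
$C_{2t+1}$ precedes the stage, then $|H_t|\le2^{O(j)}$, and so $n_t\le m$
when $j$ is large. If $C_{2t+1}$ follows the stage, then
$n_t\ge|H_t|>r(m)^{16}$. Hence every $n_t$ in $(m,r(m)^{16}]$ comes from a
configuration of this stage. The non-open stages give (G), and the open
stages give (D).
\end{proof}

\subsection{Inclusion}\label{app:incl}

\begin{proof}[Proof of Theorem~\ref{th:incl}]
The relation $\mathit{Step}$ is a partial injective function. Indeed, the
move $\delta$ can be read from either argument, and $l_\delta$ and
$r_\delta$ have the same variables. Iterates of this function and of its
inverse are computable in time polynomial in the argument and the number of
iterations. In $\mathit{Start}(X,W)$, the value of $X$ determines that of
$W$.

For $W=\{\tp{\mathit{in},V}\}$, the system
\begin{equation}\label{eq:path}
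\mathit{Start}(X_0,W),\quad \mathit{Step}(X_0,X_1),\ \dots,\
\mathit{Step}(X_{t-1},X_t)
\end{equation}
is solvable exactly when $M$ can make $t$ moves on input $V$: the variable
$F$ lists those moves. Given a word $w$, let $V$ be the list $w\$$ and let
$t$ exceed the running time of the rejecting branches. This reduces $L$ to
$\SUD(\Gamma,\subseteq)$.

For an arbitrary object $V$, the system (\ref{eq:path}) can be decided in
polynomial time with an oracle for $L$. It is solvable exactly when any one
chosen branch of $M$ lasts $t$ moves, or $V$ begins with $w\$$ for some
$w\in L$.

Now consider an arbitrary input. Call a variable \emph{active} if it occurs
in $\mathit{Step}$ or $\mathit{Start}$; its value must be a singleton. Read
$X=g$ as two inclusions, and close the inclusions under transitivity. An
inactive variable can be given the union of the active variables and ground
sets below it, so it can be removed.

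Each remaining inclusion is of a simple kind. Between ground sets it can be
checked. Between active variables it is an equality, and we merge them.
Between an active variable and a ground set it is either vacuous or
restricts the variable to an explicit \emph{list} of values, possibly empty.
Lists for the same variable, or for merged variables, are intersected.

Reject if a variable occurs both as the second argument of $\mathit{Start}$
and in another argument position, since the labels $\mathit{in}$ and
$\mathit{st}$ differ. Repeatedly merge variables that have a common
$\mathit{Step}$-predecessor or a common $\mathit{Step}$-successor. The
variables labelled $\mathit{st}$ then form disjoint directed paths, possibly
of length zero, and cycles.

A step increases the height of the history $P$. So we reject if there is a
cycle, or if $\mathit{Start}$ is applied to a variable that is not the first
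of its path. Merge the variables $W$ attached by $\mathit{Start}$ to the
same path. Each path is now attached to at most one $W$, and paths interact
only through these variables.

If some variable of a path has a list, each entry of that list determines
the whole path. Enumerate the solutions of the path, and replace it by the
resulting list for its $W$, or by a truth value if it is unattached.

A path with no list and no attachment is solvable, by the infinite run of
$M$ on the empty word. The same run solves all paths attached to a $W$ that
has no list. Finally, for each $W$ with a list, try every entry and decide
the attached systems (\ref{eq:path}) with the oracle. The procedure takes
polynomial time.
\end{proof}

\end{document}
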